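\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\def\PP{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\calX{\mathcal{X}}
\def\calD{\mathcal{D}}
\def\calE{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Effective Sample Size of a Markov Trajectory\\ for Learning with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning guarantees for Markovian data are commonly obtained by keeping one observation per mixing time. This is optimal for the worst chain, but it leaves open how many independent examples a given chain supplies. We answer this question, up to one logarithm, for every finite irreducible chain and every target distribution. We introduce a truncated Martin capacity and show that a trajectory can stand in for $m$ independent examples only if the capacity of every set is, up to constants, at least the number of examples expected in that set. Conversely, under this condition an online selection rule extracts $m$ examples that are $O(\delta)$-close to independent from a trajectory that is $O(\log(m/\delta))$ times longer. The rule uses the transition matrix but not the labels. The constants are universal, so they do not depend on the number of states, and no reversibility is needed. As an application, PAC learning a class of VC dimension $v$ to error $\epsilon$ from a random walk on a torus of dimension $d\geq3$ with mixing time $\tau$ takes $\tilde\Theta(\tau(v/\epsilon)^{1-2/d})$ steps in the worst case, where thinning uses $\tilde\Theta(\tau v/\epsilon)$.
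\end{abstract}

\section{Introduction}

Most of learning theory is written for independent examples, while many data sets are collected along a path. A crawler follows links, a token moves through a network of data holders, and an agent records what it meets under a fixed behavior policy. Consecutive observations are then dependent. The usual remedy is to keep one observation per mixing time $\tau$, so that a trajectory of length $T$ counts as roughly $T/\tau$ examples \cite{yu1994}. We ask what a trajectory of a given chain is actually worth.

This question can be asked about one task or about all tasks at once. A bound for one task may exploit its loss function or its noise. A general reduction has to produce a sample that any algorithm for independent data can use as it is. Thinning is popular because it is such a reduction. We study the best possible general reduction. In statistical terms, we determine when the trajectory has small deficiency, in the sense of Le Cam \cite{lecam1964}, relative to $m$ independent examples. We allow the target distribution of these examples to differ from the stationary distribution of the chain.

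A reduction can also be offline or online. An offline reduction sees the whole trajectory and all its labels before it produces anything. An online reduction decides at each visit whether to keep the example in front of it. Our lower bound applies to all offline reductions, and our algorithm is online.

To see why the mixing time is not the answer, consider two large cliques of equal size between which the walk switches once every $\tau$ steps on average. Thinning spends $m\tau$ steps on $m$ examples. A learner who knows the graph can instead toss $m$ coins to decide how many examples each clique should supply, and collect them in $O(m+\tau)$ steps. The examples arrive in a dependent order, but a final shuffle makes them independent. The problem is to find how much can be gained in this way on an arbitrary chain.

\subsection{Related literature and our contribution}

\paragraph{Learning with dependent data}
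PAC learning from a Markov chain goes back to \cite{aldous1995,gamarnik2003}. Blocking and related arguments transfer guarantees from independent to mixing data at the price of a factor of order $\tau$ \cite{yu1994,agarwal2013,duchi2012}. This factor is unavoidable for some chains \cite{duchi2012,nagaraj2020,sarkar2026}. For least squares, \cite{nagaraj2020} shows that dropping data is nearly minimax optimal over all chains with a given mixing time. Better bounds are known for particular tasks, such as regression with martingale noise \cite{ziemann2022} and finite-sum optimization, where hitting times appear \cite{even2023,powell2024}.

Our first contribution is an answer that is specific to the chain and valid for all tasks. Theorems \ref{thm:upper} and \ref{thm:lower} identify the trajectory length needed for $m$ examples with error $\delta$, up to a factor $\log(m/\delta)$ in the length and a constant factor in $\delta$. Corollary \ref{cor:opt} gives one algorithm that attains this length on every chain. Section \ref{sec:learning} gives matching lower bounds for two concrete tasks.

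\paragraph{Stopping rules and hitting times}
The two ends of our question are classical. For one sample, \cite{lovasz1995} determines the optimal stopping rules, and \cite{peres2015,oliveira2012} show that the mixing time of a lazy reversible chain is comparable to the hitting time of large sets. When $m$ is so large that the sample contains every state, the answer is the cover time, which is within a logarithm of the maximal hitting time \cite{matthews1988}. We know of no characterization for the sample sizes in between. Hitting times do not provide one without losing a factor that grows with the number of states, as an example in Section \ref{sec:learning} shows.

\paragraph{Soft local times and Martin capacity}
We use two tools from probability. The first is the soft local time coupling of Popov and Teixeira \cite{popov2015}, which generates a chain from a Poisson process. Our algorithm runs it backwards, from the chain to the Poisson process, as in \cite{prevost2023}. The papers \cite{cerny2016,bernardini2018} use soft local times to compare a chain with other chains or with independent samples. They give sufficient conditions that involve bounds on the transition density. The second tool is the theorem of Benjamini, Pemantle and Peres \cite{bpp1995} that the probability of visiting a set is comparable to its capacity in the Martin kernel.

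Our second contribution is to show that, once a constant is subtracted from the Martin kernel and the positive part is taken, the capacity counts the independent examples that a set can supply. The proof also gives a fact of independent interest. If a Markov trajectory, from every starting state, can be made to contain $m$ \emph{pairwise} independent examples, then a logarithmically longer one contains $m$ fully independent examples.

\paragraph{Distribution shift}
In off-policy evaluation, a mismatch between the data and the target is often corrected by weighting each visit inversely to the occupancy of its state \cite{liu2018,dong2022}. We use a weight of this form as a rate of marking visits. The target in the numerator is the part of the sample that is still missing, so it changes from one episode to the next. No uniform bound on the weight is needed.

\subsection{Problem Setting}

Let $P$ be an irreducible transition matrix on a finite set $\calX$ with $|\calX|\geq2$, and let $\pi$ be its stationary distribution. The chain $X_0,X_1,\dots$ has initial distribution $\rho$. Let $\nu$ be any distribution on $\calX$, which we call the target. Each state carries a label $f(x)\in\R$. The learner knows $P$ and $\nu$, and the function $f$ is unknown and arbitrary. We compare the two data sets
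\[
D^{\rm traj}_f=(X_t,f(X_t))_{0\leq t<T},\qquad D^{\rm iid}_f=(Y_i,f(Y_i))_{1\leq i\leq m},
\]
where $Y_1,\dots,Y_m$ are independent and identically distributed (i.i.d.) with law $\nu$.

\begin{definition}
The deficiency of the trajectory is
\[
\Delta_\rho(T,m)=\inf_{\Phi}\sup_f\big\|{\rm Law}(\Phi(D^{\rm traj}_f))-{\rm Law}(D^{\rm iid}_f)\big\|_{TV},
\]
where $\Phi$ ranges over all randomized maps. We call the supremum over $f$ the error of $\Phi$. The extraction time $T^*(m,\delta)$ is the least $T$ such that $\Delta_\rho(T,m)\leq\delta$ for every point mass $\rho$.
\end{definition}

Suppose an algorithm succeeds with probability $1-\beta$ on $m$ i.i.d.\ examples. After composition with a map of error $\delta$, it succeeds with probability $1-\beta-\delta$ on the trajectory. Our algorithm never reads the labels, so they may equally be vectors or loss functions. Noise that is drawn afresh at each visit can be modeled by appending to the state an independent uniform index from a large set, and giving each pair its own label.

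For an aperiodic chain, the mixing time $\tau$ is the least $t$ with $\max_x\|P^t(x,\cdot)-\pi\|_{TV}\leq1/4$. The chain is lazy if $P(x,x)\geq1/2$ for all $x$. It is transitive if the permutations that preserve $P$ act transitively on $\calX$. We write $a_+=\max\{a,0\}$, and $|\alpha|$ for the total mass of a measure $\alpha$. Logarithms are natural. Constants in $O$ and $\Omega$ are universal unless we say otherwise, and a tilde hides logarithmic factors.

\section{Main Methodologies and Algorithms}

We first turn the deficiency into a coupling problem. We then define the capacity that governs this problem, and describe the algorithm. All proofs are in the appendix.

\subsection{A coupling formulation of the deficiency}

A reduction cannot guess the label of a state that it has not seen. This forces every reduction to be a selection of visited states.

\begin{proposition}\label{prop:coupling}
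The deficiency satisfies
\[
\Delta_\rho(T,m)=\min\PP\big(\{Y_1,\dots,Y_m\}\not\subseteq\{X_0,\dots,X_{T-1}\}\big),
\]
where the minimum is over all couplings of the trajectory with an i.i.d.\ sample from $\nu$.
\end{proposition}

\subsection{Truncated Martin capacity}

Fix an integer $H\geq2$ and let $\gamma=1-1/H$. An \emph{episode} with horizon $H$ is a path $X_0,\dots,X_{\sigma-1}$, where $\sigma$ is independent of the chain and $\PP(\sigma>t)=\gamma^t$. Its mean length is $H$. We write $\PP_x$ and $\PP_\rho$ for the law of an episode started at $x$ and from $\rho$. Define
\[
G(x,y)=\sum_{t\geq0}\gamma^tP^t(x,y),\qquad g(y)=\sum_x\rho(x)G(x,y),\qquad h(x,y)=\frac{G(x,y)}{g(y)}.
\]
Thus $g(y)>0$ is the expected number of visits to $y$ under $\PP_\rho$. The Martin kernel $h(x,y)$ is the factor by which a start at $x$ multiplies this number. A large value means that $y$ is predictable from $x$.

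\begin{definition}
The truncated Martin capacity of a nonempty set $B\subseteq\calX$ is
\begin{equation}\label{eq:cap}
N_{\rho,H}(B)=\Big(\min_{\lambda}\sum_{x,y}\lambda(x)\lambda(y)\,(h(x,y)-2)_+\Big)^{-1}\in(0,\infty],
\end{equation}
where $\lambda$ ranges over the probability distributions on $B$. We set $N_{\rho,H}(\emptyset)=0$, and drop the subscripts when they are clear.
\end{definition}

With $h$ in place of $(h-2)_+$, this is the capacity of \cite{bpp1995}, which is at most $2$. The truncation makes no charge for pairs of states that raise each other's likelihood only by a constant factor. For example, if the $X_t$ are i.i.d.\ with law $\rho=\pi$ and $H\max_y\pi(y)$ is small, then $h-2$ is positive only on the diagonal, and $N(B)$ is close to $H\pi(B)$.

\subsection{Sample selection with marks and soft local times}\label{sec:algorithm}

Given a nonnegative measure $\alpha$ on $\calX$, we place \emph{$\alpha$-marks} on an episode as follows. At each visit to $y$, toss a coin with heads probability $\alpha(y)/(\alpha(y)+g(y))$ until the first tail. Each head is a mark at $y$. A visit produces $\alpha(y)/g(y)$ marks on average. We use two properties repeatedly.
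\begin{itemize}
\item[(M1)] Just after a mark at $x$, the rest of the marked episode has law $\PP_x$.
\item[(M2)] The expected number of marks at $y$ is $\alpha(y)h(x,y)$ under $\PP_x$, and $\alpha(y)$ under $\PP_\rho$.
\end{itemize}
Let $K(x,y)$ be the probability under $\PP_x$ that a mark occurs and that the first one is at $y$. Conditioning on the first toss gives
\[
K=\big(I-\gamma P+{\rm diag}(\alpha/g)\big)^{-1}{\rm diag}(\alpha/g).
\]
A mark at $y$ is \emph{usable} if it is the first mark of its episode, or if the previous mark is at a state $x$ with $h(x,y)\leq32$.

Algorithm \ref{alg:main} cuts the trajectory into consecutive episodes. It maintains a vector $\Lambda$, the soft local time, which records how much opportunity each state has had to be selected. It aims to raise $\Lambda$ to $4m\nu$, and sets the marking rate in proportion to the shortfall. The vector $p$ gives the probability that the next mark is a usable mark at each state. In particular, a mark at $y$ is usable exactly when $p(y)>0$.

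\begin{algorithm}[htp!]
\KwIn{Labeled trajectory, $P$, $\nu$, sample size $m$, constant $\kappa\geq1$, horizons $H_1,H_2,\dots$}
\KwOut{$m$ labeled examples}
Set $\Lambda=0$ and let $\calD$ be the empty multiset\;
\For{$j=1,2,\dots$, until the data are exhausted}{
Begin an episode with horizon $H_j$ at the next state of the trajectory, and let $\rho$ be the point mass at that state\;
Set $\alpha=(4m\nu-\Lambda)_+/(1024\kappa)$, compute $g,h,K$, and set $p=\rho K$\;
\Repeat{the episode has ended}{
Draw $\xi\sim{\rm Exp}(1)$ and set $\Lambda\leftarrow\Lambda+\xi p$\;
Read the episode up to its next $\alpha$-mark or its end\;
\If{a mark occurs, at a state $y$}{
Add $(y,f(y))$ to $\calD$ if $p(y)>0$ and $\Lambda(y)\leq4m\nu(y)$\;
Set $p(z)=K(y,z)1\{h(y,z)\leq32\}$ for all $z$\;
}
}
}
Return $m$ uniform draws without replacement from $\calD$ (anything if $|\calD|<m$).
\caption{Online extraction of independent examples}
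\label{alg:main}
\end{algorithm}

The algorithm also applies when the data are independent episodes from a known initial distribution. In that case $\rho$ is this distribution throughout. Each episode requires two matrix inversions, and no capacity is ever computed. The next lemma is the coupling of \cite{popov2015} in the form that we need.

\begin{lemma}\label{lem:slt}
A run of Algorithm \ref{alg:main} on unlimited data can be coupled with independent unit-rate Poisson processes $\Pi_y$, $y\in\calX$, on $(0,\infty)$ so that the following hold after every episode.
\begin{enumerate}
\item The multiplicity of $y$ in $\calD$ is the number of points of $\Pi_y$ in $(0,\min\{\Lambda(y),4m\nu(y)\}]$.
\item Given the run so far, the restrictions of the $\Pi_y$ to $(\Lambda(y),\infty)$ are independent unit-rate Poisson processes.
\end{enumerate}
\end{lemma}

The algorithm therefore collects part of a fixed Poisson sample. What remains is to bound how fast the missing part shrinks.

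\section{Finite-time analysis for Algorithm \ref{alg:main}}

We first treat arbitrary chains and targets. We then derive a more explicit formula for the stationary target.

\subsection{Upper and lower bounds for general chains}

The relevant condition resembles the one in Hall's marriage theorem. It asks that no set demand more examples than it can supply.

\begin{assumption}\label{aspt:hall}
For given $\rho$, $H$, $m$, $\kappa\geq1$ and $\delta>0$,
\[
m\nu(B)\leq\kappa N_{\rho,H}(B)+\delta\qquad\text{for all }B\subseteq\calX.
\]
\end{assumption}

\begin{theorem}\label{thm:upper}
Let $\delta\leq1/2$ and $m\geq\log(1/\delta)$. Set $J=\lceil5500\kappa\log(6m/\delta)\rceil$ and $H_j=H$ for all $j$.
\begin{enumerate}
\item If Assumption \ref{aspt:hall} holds for every point mass $\rho$, then Algorithm \ref{alg:main} has error at most $8\delta$ on a trajectory of any length $T\geq6JH$, from any starting state.
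\item If Assumption \ref{aspt:hall} holds for one distribution $\rho$, the same is true for $T\geq6JH$ steps of independent episodes started from $\rho$. It is enough to read the first $J$ episodes.
\end{enumerate}
\end{theorem}

The condition is also necessary. Throughout, $\kappa_0=2^{18}$. We have not tried to optimize constants.

\begin{theorem}\label{thm:lower}
Let $\delta\leq1/12$. Suppose a trajectory started from $\rho$ can be coupled with pairwise independent $Y_1,\dots,Y_m$, each with law $\nu$, so that
\[
\PP\big(\{Y_1,\dots,Y_m\}\subseteq\{X_0,\dots,X_{T-1}\}\big)\geq1-\delta.
\]
Then for every $H\geq12T$ and every $B\subseteq\calX$,
\[
m\nu(B)\leq\kappa_0N_{\rho,H}(B)+2\delta.
\]
In particular, this holds whenever $\Delta_\rho(T,m)\leq\delta$.
\end{theorem}

The difficulty in Theorem \ref{thm:lower} is that the coupling may select unusual visits with hindsight, so the Markov property cannot be applied at the selected times. The proof replaces these times by stopping times that are at least as numerous.

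Let $H^*(m,\delta)$ be the least $H$ for which Assumption \ref{aspt:hall} holds with $\kappa=\kappa_0$ for every point mass $\rho$. It is finite because $h\to1$ as $H\to\infty$.

\begin{corollary}\label{cor:opt}
Let $\delta\leq1/12$ and $m\geq\log(1/\delta)$. For every $P$ and $\nu$,
\[
T^*(m,\delta)\geq\frac1{12}H^*(m,2\delta),\qquad T^*(m,8\delta)=O\big(H^*(m,\delta)\log(m/\delta)\big).
\]
Moreover, run Algorithm \ref{alg:main} with $\kappa=\kappa_0$, using each of the horizons $2,4,8,\dots$ for $J$ episodes, with $J$ as in Theorem \ref{thm:upper}. Then its error is at most $16\delta$ once it has read $O(T^*(m,\delta)\log(m/\delta))$ steps.
\end{corollary}

Four comments are in order. First, the bounds do not involve $|\calX|$, the smallest stationary probability or the ratio $\nu/\pi$.

Second, the factor $\log m$ in Theorem \ref{thm:upper} cannot be removed. Let $P(x,y)=\nu(y)=1/n$ on $n$ states, and let $H=n+1$. Then $G(x,y)=1+1\{x=y\}$, so $h\leq2$ and Assumption \ref{aspt:hall} holds for all $m$. A sample of size $m=n^2$ contains every state with probability $1-o(1)$. Visiting them all takes $(1-o(1))n\log n$ steps, which is of order $H\log m$.

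Third, the two theorems together upgrade pairwise independence to full independence. This relies on the Markov property. Consider the hidden Markov process that repeatedly draws uniform $a,b\in\mathbb F_q^k$ and lists the points $a+jb$, $j\in\mathbb F_q$. Each such line consists of $q$ pairwise independent uniform points. For large $k$, however, $q$ independent points are unlikely to include three on a line, so $q/2$ lines are needed to contain them.

Fourth, an estimate of $P$ is enough. If each row of an irreducible $\hat P$ is within $\eta$ of that of $P$ in total variation, then their trajectories of length $T$ are within $T\eta$. Both the deficiency and the error of any fixed algorithm thus change by at most $T\eta$ when one matrix replaces the other. Estimating $P$ requires no labels.

\subsection{Application to the stationary target}

Let $\nu=\pi$. Write $q_x=G(x,\cdot)/H$ for the discounted occupancy distribution from $x$, and define
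\[
\calE(H)=\max_x\sum_y\big(q_x(y)-2\pi(y)\big)_+,\qquad \bar H(m)=\min\{H\geq2:\calE(H)\leq\kappa_0/m\}.
\]

\begin{theorem}\label{thm:stationary}
Let $P$ be aperiodic, $\nu=\pi$, $\delta\leq1/12$ and $m\geq\log(9/\delta)$. Then
\[
T^*(m,\delta)=O\Big(\big(\bar H(m)+\tau\log(m/\delta)\big)\log(m/\delta)\Big).
\]
If $P$ is lazy, reversible and transitive, then also $T^*(m,\delta)=\Omega(\bar H(m)+\tau)$.
\end{theorem}

If the $2$ in $\calE$ is replaced by $1$, the sum becomes $\|q_x-\pi\|_{TV}$, which is at most $2\tau/H$. Hence $\bar H(m)=O(m\tau)$, and the rate of thinning is recovered. Thinning waits until the next observation has almost the right distribution. By Theorem \ref{thm:stationary}, it is enough that the occupancy be right up to a factor of two, apart from a mass of order $1/m$.

\section{Learning with extracted samples}\label{sec:learning}

Theorem \ref{thm:lower} concerns reductions that serve all tasks. We now show that the same cost arises in standard problems. The first is mean estimation with bounded second moment, which is the simplest case of agnostic least squares. By Chebyshev's inequality, $T^*(\lceil20/\epsilon^2\rceil,1/20)$ steps suffice for accuracy $\epsilon$ with probability $0.9$. The converse holds on every chain up to logarithms.

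\begin{theorem}\label{thm:mean}
Suppose an estimator that reads $T$ steps is within $\epsilon$ of $\sum_y\nu(y)f(y)$ with probability at least $0.9$, for every starting state and every $f$ with $\sum_y\nu(y)f(y)^2\leq1$. Then, for $\delta\leq1/2$ and $\log(1/\delta)\leq m\leq\delta/(2\epsilon^2)$,
\[
T^*(m,8\delta)=O\big(T\log(4|\calX|)\log(m/\delta)\big).
\]
\end{theorem}

Here some dependence on $|\calX|$ is needed. Take the lazy walk on a regular expander of bounded degree with $n$ vertices, and let $\nu$ be uniform. Means can be estimated in $O(\log n+\epsilon^{-2})$ steps, and every set of mass $1/m$ has hitting time $O(\log n+m)$. But for $2\leq m\leq n^{1/8}$, the points of an i.i.d.\ sample are with high probability at mutual distance $\Omega(\log n)$, so $T^*=\Omega(m\log n)$. Thus neither the spectral gap nor the hitting times of sets can take the place of the capacity in Corollary \ref{cor:opt}.

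The second problem is PAC learning, on a chain for which the gain over thinning is polynomial.

\begin{corollary}\label{cor:torus}
Fix $d\geq3$. Let $P$ be the lazy simple random walk on $\mathbb Z_\ell^d$, for which $\tau=\Theta(\ell^2)$, and let $\nu$ be uniform. Let $v\geq1$ and $v/\ell^d\leq\epsilon\leq6^{-d}/256$. In the realizable case, every class of VC dimension $v$ can be learned to error $\epsilon$, with probability $2/3$ from every starting state, from
\[
O\big(\ell^2(v/\epsilon)^{1-2/d}\log(v/\epsilon)\big)
\]
steps. For some class of VC dimension $v$, every such learner needs $\Omega(\ell^2(v/\epsilon)^{1-2/d})$ steps. The constants depend only on $d$.
\end{corollary}

\section{Conclusion}

The number of independent examples that a Markov trajectory can replace is determined, up to one logarithm in its length, by a truncated Martin capacity. An online rule that ignores the labels attains this number on every finite irreducible chain and for every target. Two questions remain. The logarithm is necessary relative to the capacity condition, but we do not know whether an online rule can come within a constant factor of $T^*$. Also, our rule inverts matrices indexed by the states, and an implementation for very large structured chains would need a different approach.

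\appendix

\section{Proof of the auxiliary results}

\subsection{Proof of Proposition \ref{prop:coupling}}
\begin{proof}
Given a coupling, let $\Phi$ draw $(Y_i)$ from its conditional law given $(X_t)$ and attach the observed labels, with label $0$ for an unvisited state. The output equals $D_f^{\rm iid}$ whenever every $Y_i$ has been visited. So $\Delta_\rho(T,m)$ is at most the stated minimum.

Conversely, let $\Phi$ have error at most $\delta$. Draw the values $f(x)$ independently and uniformly from $[0,1]$, independently of the chain, and let $(\tilde Y_i,\tilde f_i)_{i\leq m}$ be the output. The joint law of $f$ and the output is within $\delta$ of the joint law of $f$ and $D_f^{\rm iid}$. By maximal coupling, an extension of the probability space carries an i.i.d.\ sample $(Y_i)$ such that, with probability at least $1-\delta$, $(\tilde Y_i,\tilde f_i)=(Y_i,f(Y_i))$ for all $i$. Given the data and the output, the label of each unvisited state is still uniform. Almost surely, then, $\tilde f_i=f(\tilde Y_i)$ holds only if $\tilde Y_i$ has been visited. Hence all the $Y_i$ are visited with probability at least $1-\delta$.
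\end{proof}

\subsection{Proof of Lemma \ref{lem:slt}}
\begin{proof}
We generate the run from the Poisson processes, one pass of the inner loop at a time. Assume that both claims hold before a pass, as they do initially. Define the outcome $O$ of the pass to be $y$ if it ends in a usable mark at $y$, and $*$ otherwise. By (M1), given the past, $O=y$ has probability $p(y)$. Put $p(*)=1-\sum_yp(y)$.

Let $E_y$ be the distance from $\Lambda(y)$ to the next point of $\Pi_y$ above it, and let $E_*$ be a fresh ${\rm Exp}(1)$ variable. Given the past, these are independent ${\rm Exp}(1)$ variables. Set
\[
\xi=\min_{z\in\calX\cup\{*\}}E_z/p(z),
\]
and let $O$ be the minimizer. Then $\xi\sim{\rm Exp}(1)$, $O\sim p$, and the two are independent. Use fresh randomness to generate the part of the episode read in this pass, from its conditional law given $O$ and the past. The pass then has the law prescribed by the algorithm.

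The interval $(\Lambda(y),\Lambda(y)+\xi p(y)]$ contains no point of $\Pi_y$ if $y\neq O$. If $y=O$, it contains exactly one, at its right end. The algorithm keeps the mark exactly when this point is at most $4m\nu(y)$, so the first claim persists. The second persists by the lack of memory of the exponential distribution. Each episode ends after an almost surely finite number of passes, and this number is a stopping time. So both claims hold at the end of each episode.
\end{proof}

\subsection{Last-exit bounds}

Let $u_x(A)$ and $u(A)$ be the probabilities that an episode visits $A$, under $\PP_x$ and $\PP_\rho$ respectively. For $L>0$, let
\[
S_x(L)=\{y:h(x,y)>L\}.
\]
The second claim below also follows from one half of the theorem of \cite{bpp1995}.

\begin{lemma}\label{lem:exit}
For all $x\in\calX$, $A\subseteq\calX$ and $L>0$:
\begin{enumerate}
\item $u(S_x(L))\leq1/L$.
\item $N(A)\geq u(A)$.
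\item Under $\PP_x$, the probability that the episode has times $s\leq t$ with $X_s\notin S_x(L)$ and $X_t\in A$ is at most $Lu(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $y\in A$, let $e(y)$ be the probability under $\PP_y$ of no visit to $A$ after time $0$. Decomposing at the last visit to $A$ gives
\[
u_x(A)=\sum_{y\in A}h(x,y)g(y)e(y),\qquad u(A)=\sum_{y\in A}g(y)e(y).
\]
For $A=S_x(L)$ we get $1\geq u_x(A)\geq Lu(A)$, which is Claim 1. For nonempty $A$, the distribution $\lambda=ge/u(A)$ satisfies $\sum_yh(x,y)\lambda(y)\leq1/u(A)$ for all $x$. Using it in \eqref{eq:cap} gives Claim 2.

For Claim 3, call a time $s$ of the episode eligible if $X_s\notin S_x(L)$ and $A$ is visited at or after $s$. Let $F$ be the event that an eligible time exists. Whether $s$ is the last eligible time depends only on the episode from $s$ on. Let $e'(z)$ be the probability under $\PP_z$ that $0$ is the last eligible time. Then
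\[
\PP_x(F)=\sum_{z\notin S_x(L)}G(x,z)e'(z)\leq L\sum_{z\notin S_x(L)}g(z)e'(z)=L\PP_\rho(F)\leq Lu(A).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We use two lemmas. The first says that the states whose next mark is likely to be unusable form a set of small capacity.

\begin{lemma}\label{lem:close}
For any $\alpha$, the set $B_\alpha=\{x:K(x,S_x(32))>1/2\}$ satisfies $N(B_\alpha)\leq64|\alpha|$.
\end{lemma}
\begin{proof}
Assume that $B_\alpha$ is nonempty, and let $\lambda$ attain the minimum in \eqref{eq:cap} for this set. Fix a finite $b$ with $0<b\leq N(B_\alpha)/16$. Place $(\alpha+b\lambda)$-marks, and independently color each mark at $y$ red or blue with odds $\alpha(y):b\lambda(y)$. The red marks alone are $\alpha$-marks, and the blue marks alone are $b\lambda$-marks. Let $r(x)$ be the probability under $\PP_x$ that a mark occurs and that the first one is red.

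Start from $x\in B_\alpha$. With probability more than $1/2$, a red mark occurs and the first red mark lies in $S_x(32)$. If a blue mark precedes it, one of two events occurs. The first is that some blue mark lies in $S_x(4)$. By (M2), this has probability at most
\[
b\sum_{y\in S_x(4)}\lambda(y)h(x,y)\leq2b\sum_y\lambda(y)(h(x,y)-2)_+.
\]
The second is that the episode visits the complement of $S_x(4)$ and then $S_x(32)$. By Claims 3 and 1 of Lemma \ref{lem:exit}, this has probability at most $4/32$. Averaging over $x\sim\lambda$,
\[
\sum_x\lambda(x)r(x)\geq\frac12-\frac{2b}{N(B_\alpha)}-\frac18\geq\frac14.
\]
Now start from $\rho$. By (M1) and (M2), the expected number of blue marks whose next mark is red equals $b\sum_x\lambda(x)r(x)\geq b/4$. Different blue marks have different next marks, so this is at most the expected number $|\alpha|$ of red marks. Thus $b\leq4|\alpha|$ for every admissible $b$, which proves the lemma.
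\end{proof}

\begin{lemma}\label{lem:round}
Consider an episode of Algorithm \ref{alg:main} whose $\rho$ and horizon satisfy Assumption \ref{aspt:hall}. Let $\mu$ and $\mu'$ be the values of $(4m\nu-\Lambda)_+$ before and after it, and let $c=1/(1024\kappa)$. Then, conditionally on the past,
\[
\E|\mu'|-\frac{16\delta}3\leq\Big(1-\frac{3c}{16}\Big)\Big(|\mu|-\frac{16\delta}3\Big).
\]
\end{lemma}
\begin{proof}
Here $\alpha=c\mu$. Since $\mu\leq4m\nu$, Assumption \ref{aspt:hall} and Lemma \ref{lem:close} give
\[
\mu(B_\alpha)\leq4\kappa\cdot64c|\mu|+4\delta=\frac14|\mu|+4\delta.
\]
Let $p_k$ and $\xi_k$ be the values used in the $k$-th pass of the inner loop, with $p_k=0$ after the last pass. The episode increases $\Lambda(y)$ by $W(y)=\sum_k\xi_kp_k(y)$. As $\alpha$ is fixed during the episode, $(\xi_k)$ is independent of $(p_k)$. Hence $\sum_y\E W(y)=\E\sum_k|p_k|$, which is the expected number of usable marks. By (M1) and (M2), the expected number of unusable marks is $\sum_x\alpha(x)K(x,S_x(32))$. Therefore
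\begin{equation}\label{eq:first}
\sum_y\E W(y)=\sum_x\alpha(x)\big(1-K(x,S_x(32))\big)\geq\frac c2\big(|\mu|-\mu(B_\alpha)\big)\geq\frac c2\Big(\frac34|\mu|-4\delta\Big).
\end{equation}

We next bound the second moment. Since $\E\xi_k=1$ and $\E\xi_k^2=2$,
\[
\E W(y)^2=2\E\sum_kp_k(y)\sum_{l\geq k}p_l(y).
\]
Given the history at the start of pass $k$, the mean of $\sum_{l\geq k}p_l(y)$ is the expected number of usable marks at $y$ that are still to come. For $k=1$ this is at most $\alpha(y)$. For $k>1$ it is at most $\alpha(y)h(x,y)$, where $x$ is the state of the latest mark, and $h(x,y)\leq32$ whenever $p_k(y)>0$. So
\[
\E W(y)^2\leq64c\mu(y)\,\E W(y).
\]
If $\mu(y)=0$, then $W(y)=0$. Otherwise, the inequality $\min\{w,a\}\geq w-w^2/(4a)$ for $w\geq0$ and $a>0$ gives
\[
\E[\mu(y)-\mu'(y)]=\E\min\{W(y),\mu(y)\}\geq(1-16c)\E W(y)\geq\frac12\E W(y).
\]
Summing over $y$ and using \eqref{eq:first}, we get $\E|\mu'|\leq|\mu|-\frac{3c}{16}(|\mu|-\frac{16}3\delta)$.
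\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The proof is the same for both parts. Consider the run on unlimited data, coupled as in Lemma \ref{lem:slt}. Let $\Pi^*$ be the multiset in which the multiplicity of $y$ is the number of points of $\Pi_y$ in $(0,4m\nu(y)]$. It consists of a Poisson$(4m)$ number of i.i.d.\ draws from $\nu$. Given $|\Pi^*|\geq m$, drawing $m$ of its elements without replacement yields exactly an i.i.d.\ sample. The multiset of states in $\calD$ only grows, and is always contained in $\Pi^*$. So the error is at most the total probability of the following three events.

The first is $|\Pi^*|<m$. By the Chernoff bound, it has probability at most $e^{-4m}(4e)^m\leq e^{-m}\leq\delta$.

The second is that $\calD$ misses part of $\Pi^*$ after $J$ episodes. Let $\mu_J=(4m\nu-\Lambda)_+$ at that time. By Lemma \ref{lem:slt}, the conditional mean of the number of missing points is $|\mu_J|$. By Lemma \ref{lem:round} and the choice of $J$, the event has probability at most
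\[
\E|\mu_J|\leq\frac{16\delta}3+4m\,e^{-3cJ/16}\leq\frac{16\delta}3+\frac{2\delta}3=6\delta.
\]

The third is that the first $J$ episodes have total length more than $6JH$. An episode length $\sigma$ with mean $H'\leq H$ satisfies, for $s=1/(2H)$,
\[
\E e^{s\sigma}=\frac1{1-H'(1-e^{-s})}\leq\frac1{1-sH'}\leq e^{H'/H}.
\]
Hence, if independent episode lengths $\sigma_j$ have means at most $H$ that sum to at most $2JH$,
\begin{equation}\label{eq:time}
\PP\Big(\sum_j\sigma_j>6JH\Big)\leq e^{2J-3J}=e^{-J}.
\end{equation}
This is at most $\delta$. The three bounds add up to $8\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

In this section we assume the hypotheses of Theorem \ref{thm:lower}, fix $H\geq12T$, and write $\mu=m\nu$. Continue the chain beyond time $T$, and form an episode using a length $\sigma$ that is independent of everything else. Since $\PP(\sigma\geq T)\geq1-T/H\geq11/12$,
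\begin{equation}\label{eq:contain}
\PP(\text{the episode visits every }Y_i)\geq(11/12)^2>5/6.
\end{equation}

Let $Z_A$ be the number of indices $i$ with $Y_i\in A$. It has mean $\mu(A)$ and, by pairwise independence, variance at most $\mu(A)$. So $\PP(Z_A>0)\geq\mu(A)/(1+\mu(A))$, and
\begin{equation}\label{eq:hit}
u(A)\geq\frac{11}{12}\Big(\frac{\mu(A)}{1+\mu(A)}-\delta\Big).
\end{equation}
Define
\[
S_x=S_x(2),\qquad S_x^+=\{z:u_z(S_x)>3/4\}\supseteq S_x.
\]
Lemma \ref{lem:exit} gives $u(S_x)\leq1/2$. The strong Markov property gives $u(S_x)\geq\frac34u(S_x^+)$, so $u(S_x^+)\leq2/3$. Substituting these bounds into \eqref{eq:hit}, we obtain
\begin{equation}\label{eq:small}
\mu(S_x)\leq2,\qquad\mu(S_x^+)\leq5\qquad\text{for all }x.
\end{equation}
The \emph{separation time} of an episode is the stopping time
\[
\theta=\min\{t<\sigma:X_t\notin S^+_{X_s}\text{ for some }s\leq t\},
\]
with $\theta=\infty$ if there is no such $t$. The next lemma shows that after this time the starting point has limited influence on the marks.

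\begin{lemma}\label{lem:separate}
For any $\alpha$, any state $w$ and any set $S$,
\[
\PP_w(\text{an $\alpha$-mark occurs in $S$ at a time}\geq\theta)\leq\frac34+2\alpha(S).
\]
\end{lemma}
\begin{proof}
On $\{\theta<\infty\}$, let $s\leq\theta$ be the first time with $X_\theta\notin S^+_{X_s}$. By the strong Markov property at $\theta$, the episode visits $S_{X_s}$ at or after $\theta$ with probability at most $3/4$.

Suppose it does not, and that a mark occurs at $y\in S$ at or after $\theta$. Then $h(X_s,y)\leq2$. So this mark occurs at or after the stopping time $\theta_y=\min\{t<\sigma:h(X_t,y)\leq2\}$. By the strong Markov property at $\theta_y$ and (M2), the expected number of marks at $y$ from time $\theta_y$ on is at most $2\alpha(y)$. Summing over $y\in S$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:half}
Suppose $\mu(B)>48$ and $h(x,x)>2$ for all $x\in B$. Then there is $B'\subseteq B$ with $\mu(B')\geq\mu(B)/2$ and
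\[
\sum_{y\in B'}\mu(y)(h(x,y)-2)_+\leq128000\qquad\text{for all }x\in\calX.
\]
\end{lemma}
\begin{proof}
Let $\alpha(y)=\mu(y)1\{y\in B\}/8000$, and define
\[
D=\{w\in B:\PP_w(\text{an $\alpha$-mark occurs at a time}<\theta)>1/8\},\qquad B'=B\setminus D.
\]

\textbf{Step 1: the bound on $B'$.} Fix $x$. For $w\in B'$, Lemma \ref{lem:separate} and \eqref{eq:small} give
\[
\PP_w(\text{a mark occurs in }S_x)\leq\frac18+\frac34+\frac4{8000}\leq\frac{15}{16}.
\]
By (M1), each mark in $S_x\cap B'$ is therefore the last such mark with conditional probability at least $1/16$. The expected number of marks in $S_x\cap B'$ is thus at most $16$, from any start. For the start $x$, (M2) turns this into $\sum_{y\in S_x\cap B'}\alpha(y)h(x,y)\leq16$. The stated bound follows, since $(h(x,y)-2)_+$ is at most $h(x,y)$ and vanishes outside $S_x$.

\textbf{Step 2: the visits to $D$ lie in few intervals.} Let $a_1$ be the time of the first visit to $D$. Given $a_i<\infty$, let $b_i-a_i$ be the separation time of the episode $X_{a_i},X_{a_i+1},\dots$. Let $a_{i+1}$ be the first visit to $D$ at or after $b_i$. We have $b_i>a_i$, because $w\in S_w\subseteq S_w^+$ for $w\in B$. The intervals $[a_i,b_i)$ are disjoint and contain all visits to $D$. Let $M$ be their number. By the strong Markov property at $a_i$, each interval contains a mark with conditional probability more than $1/8$. So under $\PP_\rho$,
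\begin{equation}\label{eq:few}
\E M\leq8|\alpha|=\mu(B)/1000.
\end{equation}

\textbf{Step 3: a large $D$ would force many intervals.} Suppose $k:=\mu(D)>\mu(B)/2$, so that $k>24$. Form a graph on the indices $i$ with $Y_i\in D$, joining $i\neq j$ if $Y_j\in S^+_{Y_i}$ or $Y_i\in S^+_{Y_j}$. By Chebyshev's inequality, it has fewer than $k/2$ vertices with probability at most $4/k\leq1/6$. By pairwise independence and \eqref{eq:small}, its expected number of edges is at most $\sum_{x\in D}\mu(x)\mu(S_x^+)\leq5k$. So it has more than $30k$ edges with probability at most $1/6$.

Together with \eqref{eq:contain}, this shows that with probability at least $1/2$, the graph has at least $k/2$ vertices and at most $30k$ edges, and the episode visits every $Y_i$. By Tur\'an's theorem, a graph with $V$ vertices and $E$ edges has an independent set of size at least $V^2/(V+2E)$. Here this is at least $k/242$.

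The states $Y_i$ indexed by an independent set are distinct, since $w\in S_w^+$ for $w\in D$. No two of them are visited in the same interval of Step 2, because $X_t\in S^+_{X_s}$ for all times $s\leq t$ in one interval. Hence $\E M\geq k/484>\mu(B)/968$, which contradicts \eqref{eq:few}. We conclude that $\mu(B')\geq\mu(B)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Recall from Lemma \ref{lem:exit} that $N(B)\geq u(B)$. If $\mu(B)\leq1$, then \eqref{eq:hit} gives $\mu(B)\leq3N(B)+2\delta$. If $1<\mu(B)\leq48$, it gives $N(B)\geq1/3$, so $\mu(B)\leq144N(B)$. If $h(x,x)\leq2$ for some $x\in B$, the point mass at $x$ shows that $N(B)=\infty$. In the remaining case, take $B'$ from Lemma \ref{lem:half} and use $\lambda(y)=\mu(y)1\{y\in B'\}/\mu(B')$ in \eqref{eq:cap}. This gives
\[
N(B)\geq\frac{\mu(B')}{128000}\geq\frac{\mu(B)}{\kappa_0}.
\]
The last sentence of the theorem follows from Proposition \ref{prop:coupling}.
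\end{proof}

\section{Proof of Corollary \ref{cor:opt}}
\begin{proof}
The two displayed bounds follow from Theorems \ref{thm:lower} and \ref{thm:upper} respectively. For the last claim, write $T^*=T^*(m,\delta)$ and let $H$ be the power of two in $[12T^*,24T^*)$. By Theorem \ref{thm:lower}, Assumption \ref{aspt:hall} holds at horizon $H$ for every point mass, with constants $\kappa_0$ and $2\delta$.

Repeat the proof of Theorem \ref{thm:upper} with $2\delta$ in place of $\delta$. Lemma \ref{lem:slt} holds for any sequence of horizons. The shortfall has mass at most $4m$ when the $J$ episodes with horizon $H$ begin, and Lemma \ref{lem:round} applies to each of them. The horizons of all episodes up to the last of these sum to at most $2JH$, so \eqref{eq:time} applies as well. The error is therefore at most $16\delta$ for every $T\geq6JH$, and $6JH\leq144JT^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:stationary}}
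\begin{proof}
Take $\rho=\pi$. Then $g=H\pi$ and $h(x,y)=q_x(y)/\pi(y)$, so
\[
\calE(H)=\max_x\sum_y\pi(y)(h(x,y)-2)_+.
\]

For the upper bound, let $H=\bar H(m)$ and $\delta'=\delta/9$. Using $\pi$ conditioned on $B$ in \eqref{eq:cap} gives $N(B)\geq\pi(B)/\calE(H)\geq m\pi(B)/\kappa_0$. So Assumption \ref{aspt:hall} holds for $\rho=\pi$ with constants $\kappa_0$ and $\delta'$. Let $J$ be the corresponding number of episodes. Skip $w=\tau\lceil\log_2(J/\delta')\rceil$ steps of the trajectory before each of $J$ episodes. We have $\max_x\|P^w(x,\cdot)-\pi\|_{TV}\leq2^{-w/\tau}\leq\delta'/J$ \cite[Section 4.5]{levin2017}. The episodes are thus jointly within $\delta'$ of independent episodes started from $\pi$. By the second part of Theorem \ref{thm:upper}, $Jw+6JH$ steps give error at most $9\delta'=\delta$.

For the lower bound, let $T=T^*(m,\delta)$ and $H=12T$. Mixing the couplings of Proposition \ref{prop:coupling} over the starting state shows that the hypotheses of Theorem \ref{thm:lower} hold for $\rho=\pi$. We claim that $\calE(H)\leq\kappa_0/m$. This is clear if $m\leq48$, since $\calE\leq1$. By transitivity, $h(y,y)$ does not depend on $y$. If it is at most $2$, then $h(x,y)\leq h(y,y)\leq2$ for all $x,y$, and $\calE(H)=0$.

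Otherwise, apply Lemma \ref{lem:half} with $B=\calX$. By transitivity, all the row averages of the matrix $(h-2)_+$ are equal, and so are all the column averages. Both therefore equal $\calE(H)$. Averaging the conclusion of the lemma over $x\sim\pi$ gives $m\pi(B')\calE(H)\leq128000$. As $\pi(B')\geq1/2$, the claim follows. Hence $\bar H(m)\leq12T$.

Finally, a set $A$ with $\pi(A)\geq1/4$ contains $Y_1$ with probability at least $1/4$. From every start, it is thus visited within $T$ steps with probability at least $1/4-1/12=1/6$, so its expected hitting time is at most $6T$. For a lazy reversible chain, $\tau$ is at most a universal constant times the largest expected hitting time, over all starts, of a set with stationary mass at least $1/4$ \cite{peres2015,oliveira2012}. So $\tau=O(T)$.
\end{proof}

\section{Proof of Theorem \ref{thm:mean}}
\begin{proof}
Fix a point mass $\rho$, and let $H=12T$ and $p=\epsilon^2$. Suppose $\nu(A)>p$. The functions $\pm1_A/\sqrt{\nu(A)}$ are admissible, and their means differ by more than $2\epsilon$. They produce the same data when $A$ is not visited, so the sum of their two failure probabilities is at least the probability of missing $A$. Thus $A$ is visited within $T$ steps with probability at least $0.8$, and $u(A)\geq0.8\cdot\frac{11}{12}>\frac58$.

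Let $E_0$ maximize $\nu(E)-8p\,u(E)$ among the sets $E$ with $u(E)\leq5/8$. By the previous paragraph, $\nu(E_0)\leq p$. Comparison with the empty set then gives $u(E_0)\leq1/8$. If $A$ is disjoint from $E_0$ and $u(A)\leq1/2$, then $u(E_0\cup A)\leq u(E_0)+u(A)\leq5/8$, and maximality gives
\begin{equation}\label{eq:rare}
\nu(A)\leq8p\,u(A).
\end{equation}

Let $E_1=E_0\cup\{y:\nu(y)<p/|\calX|\}$, so that $\nu(E_1)\leq2p$. Given $B$, put $B'=B\setminus E_1$. For $L\geq2$, Lemma \ref{lem:exit} and \eqref{eq:rare} give $\nu(B'\cap S_x(L))\leq8p/L$. This forces $B'\cap S_x(L)$ to be empty when $L>8|\calX|$. Therefore
\[
\sum_{y\in B'}\nu(y)(h(x,y)-2)_+=\int_2^\infty\nu(B'\cap S_x(L))\,dL\leq8p\log(4|\calX|).
\]
If $B'$ is nonempty, using $\nu$ conditioned on $B'$ in \eqref{eq:cap} gives $\nu(B')\leq8p\log(4|\calX|)N(B)$. This is trivially true if $B'$ is empty. Since $mp\leq\delta/2\leq1/4$,
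\[
m\nu(B)\leq2\log(4|\calX|)N(B)+\delta.
\]
Theorem \ref{thm:upper} with $\kappa=2\log(4|\calX|)$ completes the proof.
\end{proof}

\section{Proof of Corollary \ref{cor:torus}}
\begin{proof}
Let $n=\ell^d$. All constants in this proof depend only on $d$.

\textbf{Upper bound.} The eigenvalues of $P$ are indexed by the integer vectors $j\in(-\ell/2,\ell/2]^d$. They are nonnegative and satisfy
\[
1-\frac1d\sum_{i=1}^d\sin^2(\pi j_i/\ell)\leq\exp\Big(-\frac{4\|j\|^2}{d\ell^2}\Big),
\]
where $\pi$ in this display is the circle constant. We have $\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-a\|j\|^2}=O(a^{-d/2})$ for all $a>0$. Fourier inversion thus gives $|P^t(x,y)-1/n|\leq C_1t^{-d/2}$ for all $t\geq1$. In particular, $\tau=O(\ell^2)$. As $d\geq3$, for every integer $s\geq1$,
\[
q_x(y)\leq\frac1H\sum_{t<s}P^t(x,y)+\frac1n+\frac{C_2s^{1-d/2}}H,
\]
where we take $C_2\geq2$ to be an integer. Choose $s=\lceil(n/m)^{2/d}\rceil$ and $H=C_2ms$. The last term is then at most $1/n$, so $\calE(H)\leq s/H\leq1/m$. Hence
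\[
\bar H(m)=O(m+\ell^2m^{1-2/d}).
\]
By \cite{hanneke2016}, $m=\Theta(v/\epsilon)$ i.i.d.\ examples suffice to learn any class of VC dimension $v$ to error $\epsilon$ with probability $3/4$. Since $v/\epsilon\leq n$, we have $m=O(\ell^2m^{1-2/d})$. Also $\log m=O(m^{1-2/d})$. Theorem \ref{thm:stationary} with $\delta=1/12$ now gives the stated number of steps, with success probability $3/4-1/12=2/3$.

\textbf{Lower bound.} Let $r=\lceil(8\epsilon n/v)^{1/d}\rceil$, so that $8\epsilon/v\leq r^d/n\leq2^d\cdot8\epsilon/v$. By the upper bound on $\epsilon$, the torus contains $v$ disjoint cubes of side $r$. The indicators of unions of these cubes form a class of VC dimension $v$. Draw the target uniformly from this class, and draw $X_0$ uniformly.

Fix one of the cubes, $A$, and let $A^+$ be the set of states within sup-distance $r$ of it. The mean squared displacement after $t$ steps is at most $t/2$. From any point of $A$, the walk is therefore in $A^+$ with probability at least $1/2$ at each time $t<r^2$. Counting visits to $A^+$ before time $T+r^2$ gives
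\[
\frac{r^2}2\,\PP(A\text{ is visited before time }T)\leq(T+r^2)\frac{(3r)^d}n.
\]
Our range of $\epsilon$ ensures that $2\cdot3^dr^d/n\leq1/16$. So the probability is at most $1/8$ whenever
\[
T\leq\frac n{32\cdot3^dr^{d-2}}=\frac{\ell^2(n/r^d)^{1-2/d}}{32\cdot3^d},
\]
and the right side is $\Omega(\ell^2(v/\epsilon)^{1-2/d})$. For such $T$, Markov's inequality shows that with probability at least $3/4$, half of the cubes or more are unvisited. Their total mass is then at least $4\epsilon$.

Given the data, flipping the labels of all unvisited cubes preserves the law of the target. The errors of any hypothesis under the original and the flipped target sum to at least $4\epsilon$. Every learner thus has error at least $2\epsilon$ with probability at least $\frac34\cdot\frac12>\frac13$. The same then holds for some fixed target and starting state.
\end{proof}

\end{document}
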